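# A NECESSARY AND SUFFICIENT CONDITION FOR STRONG CONVERGENCE OF THE OPEN-LOOP REGULARIZED NEWTON DYNAMIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a maximal monotone operator $A$ with at least one zero in a Hilbert space, we consider the Regularized Newton dynamic
$$v(t)\in A(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0 .$$
Attouch and Baillon found a trajectory which converges weakly but not strongly when $\lambda$ is a large constant. We determine all positive, locally absolutely continuous functions $\lambda(\cdot)$ for which every trajectory, for every such $A$, converges strongly to a zero. Two conditions are together necessary and sufficient: $\lambda(t)=O(e^{-t})$ outside a set of finite measure, and $e^{-t}/\lambda(t)$ obeys an oscillation bound involving the 2-variation. If the first fails and $\int_0^\infty dt/\lambda(t)=+\infty$, some convex Lipschitz potential on $\ell^2$ has a trajectory which converges weakly but not strongly. If only the second fails, some such potential has an unbounded trajectory. For bounded $\lambda$, these potentials can be taken of class $\mathcal C^{1,1}$. We also obtain weak but not strong convergence for the closed-loop laws $\lambda=\|v\|^\gamma$, $0<\gamma<1$, and for the large-step dynamic of Attouch, Marques Alves and Svaiter.

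**Key-words.** maximal monotone operators, regularized Newton dynamic, weak versus strong convergence, closed-loop regularization, 2-variation.

**AMS subject classification.** 34G25, 47H05, 47J35, 49M15, 90C25.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $A:\mathcal H\rightrightarrows\mathcal H$ be a maximal monotone operator with $A^{-1}(0)\neq\emptyset$. To find a zero of $A$, Attouch and Svaiter [4] proposed the system
$$\text{(RN)}\qquad\begin{cases}v(t)\in A(x(t)),\\ \lambda(t)\dot x(t)+\dot v(t)+v(t)=0.\end{cases}$$
For $\lambda=0$ this is the continuous Newton method, so one would like the Levenberg–Marquardt parameter $\lambda$ to be small. In the open-loop case it is prescribed, and we always assume that
$$\text{(RA)}\qquad \lambda:[0,+\infty[\,\to\,]0,+\infty[\ \text{ is locally absolutely continuous.}$$
In the closed-loop case it is given by a feedback law $\lambda(t)=\alpha(\|v(t)\|^2)$.

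The following is known about the behavior of (RN) as $t\to+\infty$.

a) The trajectories converge weakly to zeros of $A$, and $v(t)\to0$ strongly, if $\lambda$ is bounded and
$$\liminf_{t\to+\infty}\dot\lambda(t)/\lambda(t)>-1,\tag{1}$$
see [4, Theorem 3.7]. By Attouch, Redont and Svaiter [3], the same holds in the closed-loop case if $\alpha$ is $\mathcal C^1$, bounded near $0$, and
$$\limsup_{r\to0^+}r\alpha'(r)/\alpha(r)<1/2 .\tag{2}$$

b) Convergence is strong for every $A$ when $\lambda(t)=\lambda_0e^{-t}$, since (RN) then reduces to a Tikhonov approximation [4]. Attouch and Baillon [1, Section 4] treat some nearby parameters, such as $e^{-t}(1+\epsilon(t))$ with $\epsilon(t)$ increasing to $0$.

c) Starting from Baillon's example [5], the same authors construct a closed convex function for which strong convergence fails for every sufficiently large constant $\lambda$ [1, Theorem 3.4].

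Three questions are raised in [1, Introduction and Remark 3.5]. Can strong convergence fail when $\lambda(t)\to0$? Can it fail in the closed-loop case? How exceptional is the choice $\lambda_0e^{-t}$? We answer all three. Set
$$\rho(t)=\frac{e^{-t}}{\lambda(t)},$$
and consider the following conditions.

**(C1)** There is $m>0$ such that the set $\{t\ge0:\rho(t)<m\}$ has finite measure.

**(C2)** The integrals $\int_0^{\infty}\rho\,\dot\phi\,dt$ are uniformly bounded over all real Lipschitz functions $\phi$ which are constant near $+\infty$ and satisfy
$$|\dot\phi|\le1,\qquad\int_0^\infty\dot\phi^2\,dt\le1,\qquad\sup_{t_0<\dots<t_n}\sum_i|\phi(t_{i+1})-\phi(t_i)|^2\le1 .$$

Our main result, Theorem 4.3, states that in the open-loop case *all trajectories converge strongly to zeros, for all $A$, if and only if (C1) and (C2) hold*. For example, if $e^t\lambda(t)$ is eventually monotone, this happens exactly when its limit is finite and positive. Without monotonicity, a finite positive limit is not enough (Proposition 4.5).

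Each condition rules out a different phenomenon. If (C1) fails and $\int_0^\infty dt/\lambda=+\infty$, there is a trajectory which converges weakly but not strongly (Theorem 3.3). If (C1) holds and (C2) fails, there is an unbounded trajectory (Theorem 3.8).

Theorem 3.3 also covers all continuous feedback laws with $r/\alpha(r^2)\to0$ as $r\to0^+$. It shows that weak convergence in a) cannot be improved to strong convergence for any of the parameters admitted there, even for convex potentials of class $\mathcal C^{1,1}$. It also settles a question of Attouch, Marques Alves and Svaiter [2, Section 3.3] on their large-step dynamic. In all these examples the space is $\ell^2(\mathbb N)$, and the potential may depend on the parameter.

Several of our tools come from earlier work. Failure of strong convergence is known for the proximal algorithm (Güler [12]) and for alternating projections (Hundal [14]). As in Hundal's example, our orbit follows a curve on the unit sphere while losing little of its norm. We take the Gaussian curve used by Bauschke and Tung [7, 8, 9] in their counterexamples for discrete algorithms, including FISTA. Building a convex potential to fit a prescribed geometry is the approach of Durand-Cartagena and Lemenant [11] for gradient flows, and of Bolte and Pauwels [10], whose planar examples include a nonconvergent unregularized Newton flow. Finally, (C2) is a variant of the duality between the spaces $U^2$ and $V^2$, for which see [13]. No result on these spaces is needed here.

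## 2. PRELIMINARIES ON THE REGULARIZED NEWTON DYNAMIC

**2.1. The rescaled residual.** A *trajectory* is a pair $(x,v)$ of locally absolutely continuous maps on $[0,+\infty[$ satisfying the inclusion in (RN) everywhere and the equation almost everywhere. In the closed-loop case, $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ is continuous and we require $v(t)\ne0$. Under (RA), each point of the graph of $A$ is the initial value of exactly one trajectory [4, Theorem 2.4].

Set $w(t)=e^tv(t)$. The equation in (RN) is equivalent to
$$\dot x(t)=-\rho(t)\dot w(t).\tag{3}$$
The basic estimates of [4] take the following form.

**Lemma 2.1.** *Along any trajectory, $\|\dot w\|^2\le\langle w,\dot w\rangle$ almost everywhere. In particular $\|\dot w\|\le\|w\|$, the function $\|w\|$ is nondecreasing, and $\|v\|$ is nonincreasing.*

*Proof.* Monotonicity, applied to difference quotients, gives $0\le\langle\dot x,\dot v\rangle=\rho e^{-t}\langle\dot w,w-\dot w\rangle$. The other assertions follow. $\square$

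**2.2. The 2-variation.** For a locally Lipschitz function $\phi$ on an interval $I$, with values in $\mathbb R$ or $\mathcal H$, put
$$V(\phi;I)=\sup_{t_0<\dots<t_n\text{ in }I}\Big(\sum_i\|\phi(t_{i+1})-\phi(t_i)\|^2\Big)^{1/2},$$
$$[\phi]_I=\max\big\{V(\phi;I),\ \|\dot\phi\|_{L^2(I)},\ \|\dot\phi\|_{L^\infty(I)}\big\}.$$
Both are seminorms, and $V(\phi;I)$ lies between the oscillation and the total variation of $\phi$. We use three elementary properties.

(V1) If the intervals $I_k\subset I$ do not overlap, then $\sum_kV(\phi;I_k)^2\le V(\phi;I)^2$.

(V2) If at each point at most one of $\phi_1,\dots,\phi_n$ is nonzero, then $V(\sum_k\phi_k;I)^2\le2\sum_kV(\phi_k;I)^2$. Indeed, each increment of the sum involves at most two terms.

(V3) If $\phi$ is real, $h\ge0$ is bounded and monotone, and $\dot\psi=h\dot\phi$, then $V(\psi;I)\le(\sup_I h)\,V(\phi;I)$. Indeed, by the second mean value theorem, the increment of $\psi$ on an interval is bounded in modulus by $\sup h$ times that of $\phi$ on a subinterval.

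For a locally integrable function $\eta$, define
$$N(\eta;I)=\sup\Big\{\int_I\eta\dot\phi:\ \phi\text{ real},\ [\phi]_I\le1,\ \dot\phi=0\text{ outside a bounded set}\Big\}.$$
This quantity increases with $I$, and (C2) says that $N(\rho;[0,+\infty[)<+\infty$. Taking scalar products with unit vectors, we get, for compact $I$ and $\mathcal H$-valued $\phi$,
$$\Big\|\int_I\eta\dot\phi\Big\|\le N(\eta;I)\,[\phi]_I .\tag{4}$$

**2.3. Fitting a convex potential to a curve.** For a locally absolutely continuous pair $(x,v)$ on an interval $I\ni0$, define the oriented integrals
$$f(t)=\int_0^t\langle v,\dot x\rangle\,dr,\qquad D(t,s)=\int_t^s\langle v(r)-v(t),\dot x(r)\rangle\,dr .$$
The next lemma is Rockafellar's construction [15] along a curve.

**Lemma 2.2.** *Suppose that $\|v\|\le K$ and that $D(t,s)\ge0$ for all $s,t\in I$. Then*
$$\Phi(y)=\sup_{t\in I}\big\{f(t)+\langle v(t),y-x(t)\rangle\big\}$$
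*is convex and $K$-Lipschitz, and $\Phi(x(s))=f(s)$, $v(s)\in\partial\Phi(x(s))$ for all $s\in I$.*

*Proof.* At $y=x(s)$, the affine function of index $t$ takes the value $f(s)-D(t,s)$. So the supremum is finite at this point and is attained at $t=s$. All assertions follow. $\square$

**2.4. Passing to the Moreau envelope.** Let $\Phi$ be convex and Lipschitz. Its Moreau envelope $\Phi_1$ of index $1$ is convex, Lipschitz and of class $\mathcal C^{1,1}$, meaning that its gradient is globally Lipschitz. It has the same minimizers as $\Phi$, and $v\in\partial\Phi(x)$ if and only if $v=\nabla\Phi_1(x+v)$, see [6].

**Lemma 2.3.** *a) Let $\lambda$ be bounded, and define*
$$\tau(t)=\int_0^t\frac{dr}{1+\lambda(r)},\qquad\tilde\lambda(\tau(t))=\frac{\lambda(t)}{1+\lambda(t)} .$$
*If $(x,v)$ is a trajectory for $\partial\Phi$ and $\tilde\lambda$, then $((x+v)\circ\tau,\,v\circ\tau)$ is a trajectory for $\nabla\Phi_1$ and $\lambda$. Condition (C1) holds for $\tilde\lambda$ if and only if it holds for $\lambda$. If (C2) holds for $\tilde\lambda$, it holds for $\lambda$.*

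*b) If $(x,v)$ is a closed-loop trajectory for $\partial\Phi$ and $\tilde\alpha=\alpha/(1+\alpha)$, then $((x+v)\circ\tau,\,v\circ\tau)$ is one for $\nabla\Phi_1$ and $\alpha$, for a suitable increasing diffeomorphism $\tau$ of $[0,+\infty[$.*

*Proof.* a) Put $y=(x+v)\circ\tau$ and $u=v\circ\tau$. Then $u=\nabla\Phi_1(y)$ and
$$\lambda\dot y+\dot u+u=(\tilde\lambda\dot x+\dot v+v)\circ\tau=0 .$$

The map $\tau$ is bi-Lipschitz, and $e^{\tau(t)}\tilde\lambda(\tau(t))\le e^t\lambda(t)$. So (C1) passes from $\lambda$ to $\tilde\lambda$. Conversely, if $\tilde\lambda$ satisfies (C1), it is integrable, because $\tilde\lambda\le1$. Then $t-\tau(t)=\int_0^t\tilde\lambda(\tau(r))\,dr$ is bounded. Hence $e^t\lambda(t)\le Ce^{\tau(t)}\tilde\lambda(\tau(t))$, which gives (C1) for $\lambda$.

Now let $[\phi]_{[0,T]}\le1$, and define $\psi$ on $[0,\tau(T)]$ by $\dot\psi(\tau(t))=e^{\tau(t)-t}\dot\phi(t)$. With $\tilde\rho(\tau)=e^{-\tau}/\tilde\lambda(\tau)$, a change of variable gives $\int\tilde\rho\dot\psi\,d\tau=\int\rho\dot\phi\,dt$. The $L^2$ and $L^\infty$ norms of $\dot\psi$ are at most $1$. Moreover
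$$\frac{d}{dt}\psi(\tau(t))=e^{\tau-t}\dot\phi-e^{\tau-t}(1-\dot\tau)\dot\phi .$$
Property (V3) applies to the first term, and the second has $L^1$ norm at most $1$. Thus $[\psi]_{[0,\tau(T)]}\le2$, and $N(\rho;[0,+\infty[)\le2N(\tilde\rho;[0,+\infty[)$.

b) Let $\tau$ be the inverse of $s\mapsto\int_0^s(1+\alpha(\|v(r)\|^2))\,dr$, and repeat the first computation. $\square$

## 3. SITUATIONS WHERE STRONG CONVERGENCE FAILS

We first construct a polygonal line and show that (RN) can be made to follow it exactly. We then turn to the failure of (C2).

**3.1. A polygonal line.** In $\mathcal H=\ell^2(\mathbb N)$, consider the Gaussian curve of [7],
$$u(s)=e^{-s^2}\Big(\sqrt{2^n/n!}\;s^n\Big)_{n\ge0},\qquad\langle u(s),u(s')\rangle=e^{-(s-s')^2}.$$
It consists of unit vectors and tends weakly to $0$ as $s\to+\infty$. Put $h_k=1/(k+1)$, $s_0=0$, $q_0=1$, and
$$s_{k+1}=s_k+h_k,\qquad q_{k+1}=q_k\,e^{-h_k(h_k+2h_{k+1}+2h_{k+2})},$$
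$$p_k=q_ku(s_k),\qquad d_k=p_k-p_{k+1}\neq0 .$$
Since $\sum h_k=+\infty$ and $\sum h_k^2<+\infty$, we have
$$p_k\rightharpoonup0,\qquad\|p_k\|\downarrow q_\infty>0,\qquad\|d_k\|\to0 .\tag{5}$$
The sequence $(p_j)$ is bounded, so each of the sets
$$\Gamma_k=\Big\{a\in\mathcal H:\ \inf_{j>k}\langle a,p_k-p_j\rangle>0\Big\}$$
is an open convex cone.

**Lemma 3.1.** *For every $k\ge0$, $d_k\in\Gamma_{k+1}\cap\Gamma_{k+2}$.*

*Proof.* We have $q_k/q_{k+1}=\exp\big(h_k^2+2h_k(s_{k+3}-s_{k+1})\big)$. Therefore
$$\langle d_k,p_j\rangle=q_jq_{k+1}\,e^{-(s_j-s_{k+1})^2}\big(e^{2h_k(s_{k+3}-s_j)}-1\big).$$
It follows that $\langle d_k,p_{k+1}\rangle>\langle d_k,p_{k+2}\rangle>0\ge\langle d_k,p_j\rangle$ for all $j\ge k+3$. $\square$

**3.2. Weak but not strong convergence.** We treat two settings together.

(OL) The parameter is open-loop, $\int_0^\infty dt/\lambda(t)=+\infty$, and (C1) fails.

(CL) The parameter is $\lambda(t)=\alpha(\|v(t)\|^2)$, with $\alpha$ continuous and positive, and $r/\alpha(r^2)\to0$ as $r\to0^+$.

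**Proposition 3.2.** *Assume (OL) or (CL). There are a convex Lipschitz function $\Phi$ on $\ell^2(\mathbb N)$ and a trajectory $(x,v)$ for $\partial\Phi$ such that $v(t)\to0$ and $x$ runs successively through all the segments $[p_k,p_{k+1}]$, $k\ge1$.*

*Proof.* We construct $(x,w)$ on consecutive intervals $[T_k,T_{k+1}]$ so that
$$x(T_k)=p_k,\qquad w_k:=w(T_k)\in\Gamma_k\cap\Gamma_{k+1}.\tag{6}$$
Start with $T_1=0$ and $w_1=d_0$.

Assume (6), and let $n_k=d_k/\|d_k\|$. Since $w_k\in\Gamma_k$, the number $b_k=\langle w_k,n_k\rangle$ is positive. Given a measurable control $\sigma$ with values in $\{0,1\}$, set for $t\ge T_k$
$$w(t)=w_k+b_k\Big(e^{\int_{T_k}^t\sigma}-1\Big)n_k,\qquad v=e^{-t}w,\qquad\dot x=-\frac{\sigma}{\lambda}\langle v,n_k\rangle\,n_k .$$
Then $\dot w=\sigma\langle w,n_k\rangle n_k$, so the equation in (RN) holds. The component $\langle v,n_k\rangle$ is positive and nonincreasing, and it is constant while $\sigma=1$. The component of $v$ orthogonal to $n_k$ is a fixed vector times $e^{-t}$. Hence $\|v\|$ is nonincreasing.

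By Lemma 3.1, $w(t)$ remains in $\Gamma_{k+1}$. Since $n_k$ lies in the open cone $\Gamma_{k+2}$, there is $L_k>0$ such that $w(t)\in\Gamma_{k+2}$ whenever $\int_{T_k}^t\sigma\ge L_k$. We choose $\sigma$ in three phases.

*First phase: turning the residual.* We select a bounded set $F\subset[T_k,+\infty[$ of measure $L_k$, and take $\sigma=\mathbf 1_F$ until time $\sup F$. The set is chosen so that $x$ moves by less than $\|d_k\|$.

Under (OL), for any $\varepsilon>0$ we can choose $F\subset\{\rho<\varepsilon\}$. By (3), the distance covered is then at most $\varepsilon b_ke^{L_k}$. Under (CL), take $F=[S,S+L_k]$. On $F$ we have $\|v\|\le e^{-S}\|w_k\|$ and $\|\dot x\|\le\|v\|/\alpha(\|v\|^2)$. So the distance covered tends to $0$ as $S\to+\infty$.

*Second phase: reaching the next vertex.* We take $\sigma=1$ until the time $T_k'$ at which $x=p_{k+1}$. The speed is a positive constant times $1/\lambda$. Thus $T_k'$ is finite under (OL). It is also finite under (CL), because $\|v\|$ stays in a compact subset of $]0,+\infty[$.

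*Third phase: waiting.* We take $\sigma=0$ until a time $T_{k+1}\ge T_k'+1$. Both $x$ and $w$ are constant in this phase, so (6) holds at rank $k+1$. The set $v([T_k,T_k'])$ is a compact subset of the open cone $\Gamma_{k+1}$, and $v(T_{k+1})\to0$ as $T_{k+1}\to+\infty$. We can therefore choose $T_{k+1}$ so large that
$$\|v(T_{k+1})\|\le\langle v(T_k'),n_k\rangle,\tag{7}$$
$$v(t)-v(T_{k+1})\in\Gamma_{k+1}\cup\{0\}\quad\text{for all }t\in[T_k,T_{k+1}].\tag{8}$$
For $t\ge T_k'$, property (8) is automatic, the difference being a nonnegative multiple of $w_{k+1}$.

This defines $(x,v)$ on $[0,+\infty[$. Since $\|v(T_{k+1})\|\le e^{-1}\|v(T_k)\|$, we have $v(t)\to0$. By Lemma 2.2, it remains to prove that $D(t,s)\ge0$.

Let $r\in[T_k,T_k']$ and $t\ge r$. Then $\langle v(t),n_k\rangle\le\langle v(r),n_k\rangle$. This was seen above for $t\le T_{k+1}$, and it follows from (7) and the decrease of $\|v\|$ for $t\ge T_{k+1}$. Consequently, for almost every $r$ and all $t\ge r$,
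$$\langle v(r)-v(t),-\dot x(r)\rangle\ge0 .$$
Integration gives $D(t,s)\ge0$ for $s\le t$.

If $t\le s$ lie in the same interval $[T_k,T_{k+1}]$, then $D(t,s)\ge0$ because $\langle v,n_k\rangle$ is nonincreasing there. If $T_k\le t\le T_{k+1}<s$, then
$$D(t,s)=D(t,T_{k+1})+D(T_{k+1},s)+\langle v(t)-v(T_{k+1}),\,p_{k+1}-x(s)\rangle .$$
The last term is nonnegative by (8), since $x(s)$ is a convex combination of points $p_j$ with $j\ge k+1$. We conclude by induction on the number of times $T_j$ in $]t,s[$. $\square$

**Theorem 3.3.** *Assume (OL) or (CL). There are a convex Lipschitz function $\Phi:\ell^2(\mathbb N)\to\mathbb R$, minimized at $0$, and a trajectory of (RN) for $A=\partial\Phi$ such that*
$$v(t)\to0,\qquad x(t)\rightharpoonup0,\qquad\lim_{t\to+\infty}\|x(t)\|>0 .$$
*Under (CL), and under (OL) with $\lambda$ bounded, $\Phi$ can be taken of class $\mathcal C^{1,1}$.*

*Proof.* For the trajectory of Proposition 3.2, (5) gives $x(t)\rightharpoonup0$ and $\|x(t)\|\to q_\infty$. The graph of $\partial\Phi$ is sequentially weak-strong closed, so $0\in\partial\Phi(0)$.

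For the last assertion, note that the parameters $\tilde\lambda$ and $\tilde\alpha$ of Lemma 2.3 again satisfy (OL) and (CL), respectively. Apply the first part to them, and then use Lemma 2.3. Since $v\to0$, replacing $x$ by $x+v$ does not affect the limits. $\square$

Condition (1) implies $e^t\lambda(t)\to+\infty$. Hence every bounded parameter satisfying (1) falls under (OL). So do parameters much closer to $e^{-t}$, such as $e^{-t}\log(2+t)$. Condition (2) implies $\alpha(r)\ge cr^\beta$ near $0$ for some $c>0$ and $\beta<1/2$, hence (CL). This includes $\lambda=\|v\|^\gamma$ for $0<\gamma<1$.

Write $J_\mu^A=(I+\mu A)^{-1}$. The large-step dynamic of [2], with unknowns $(z,\mu)$ and a constant $c>0$, is
$$\dot z+z-J_\mu^Az=0,\qquad\mu\,\|z-J_\mu^Az\|=c .\tag{9}$$
We use its link with (RN), observed in [2, Section 4].

**Corollary 3.4.** *For each $c>0$, there is a convex $\mathcal C^{1,1}$ function $\Phi$ on $\ell^2(\mathbb N)$ such that (9), with $A=\nabla\Phi$, has a global solution for which $z$ converges weakly but not strongly to a minimizer.*

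*Proof.* Apply Theorem 3.3 to the feedback $\lambda=(\|v\|/c)^{1/2}$. Put $\mu=1/\lambda$ and $z=x+\mu v$. Then $x=J^A_\mu z$, $\mu\|z-x\|=c$, and $z-x\to0$. Moreover
$$\dot z=-(1-\dot\mu/\mu)(z-J_\mu^Az),$$
and $0\le\dot\mu/\mu\le1/2$ by Lemma 2.1. In the new time $t-\log(\mu(t)/\mu(0))$ we obtain (9). $\square$

**Remark 3.5.** The potential of Theorem 3.3 for $\lambda\equiv1$ serves for every positive constant $\lambda$. Thus the restriction to large constants in [1, Theorem 3.4] can be dropped.

Indeed, let $S$ and $S_\mu$ be the semigroups generated by $\partial\Phi$ and by its Yosida approximation of index $\mu$. Inequality (18) of [1] gives
$$\|S_\mu(t)a-S(t)a\|^2\le\tfrac\mu2\big(\Phi(a)-\min\Phi\big).$$
Take $a=x(s)+v(s)$ on the trajectory with $\lambda\equiv1$. Then $S_1(t)a=(x+v)(s+t)$, and $\Phi(a)\to\min\Phi$ as $s\to+\infty$. For fixed $\mu$ and large $s$, the curve $S_\mu(\cdot)a$ is thus uniformly close to $S_1(\cdot)a$ and fails the Cauchy property. The trajectory $(\hat x,\hat v)$ for $\lambda\equiv1/\mu$ given by $\hat x(t)+\mu\hat v(t)=S_\mu(\mu t)a$ then converges weakly but not strongly, by item a) of the introduction.

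**3.3. Unbounded trajectories.** When (C2) fails, a small rotation of the residual can produce a large displacement of $x$. The next lemma says when such a rotation is compatible with convexity. Put $\kappa(r)=\min\{1,|r|\}$, and denote by $I_{t,s}$ the segment with endpoints $t$ and $s$.

**Lemma 3.6.** *Let $R,\theta$ be real Lipschitz functions on $[0,T]$ such that*
$$R(0)=1,\quad R\le2,\quad0\le\dot R\le\tfrac12,\quad\theta(0)=0,\quad|\theta(r)-\theta(t)|\le\tfrac12\kappa(r-t).\tag{10}$$
*Suppose that for all $s,t\in[0,T]$,*
$$\Big|\int_{I_{t,s}}\rho R\dot\theta\,\sin(\theta(r)-\theta(t))\,dr\Big|\le\frac14\int_{I_{t,s}}\rho\,\dot R\,\kappa(r-t)\,dr .\tag{11}$$
*Set $L=\int_0^T\rho\dot R$. Then there is a convex $1$-Lipschitz function on $\mathbb R^2$, with a minimizer of norm $2L$, whose trajectory from $x(0)=0$, $v(0)=(1,0)$ satisfies*
$$\|x(T)\|\ge\int_0^T\rho R\dot\theta\cos\theta\,dr-L .\tag{12}$$

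*Proof.* On $[0,T]$, define $w=R(\cos\theta,\sin\theta)$, $v=e^{-t}w$ and $x(t)=-\int_0^t\rho\dot w$. Then (3) holds, and the second coordinate of $x(T)$ gives (12).

Let $\nu=\|v\|=e^{-t}R$, so that $\dot\nu/\nu\le-1/2$. Fix $t$ and write $\delta=\theta(r)-\theta(t)$. A direct computation gives
$$\langle v(r)-v(t),\dot x(r)\rangle=\nu(t)\rho(r)\Big[\Big(\cos\delta-\frac{\nu(r)}{\nu(t)}\Big)\dot R-R\dot\theta\sin\delta\Big].$$
With $\kappa=\kappa(r-t)$, we have
$$\cos\delta-\frac{\nu(r)}{\nu(t)}\ge(1-e^{-1/2})\kappa-\frac{\kappa^2}8\ge\frac\kappa4\quad\text{for }r>t,$$
$$\frac{\nu(r)}{\nu(t)}-\cos\delta\ge e^{(t-r)/2}-1\ge\frac\kappa4\quad\text{for }r<t .$$
By (11), $D(t,s)\ge0$ for all $s,t$. Let $\Psi$ be the function given by Lemma 2.2, and put $\Phi=\max\{\Psi,f(T)\}$. Since $\dot f=-\rho\nu\dot R\le0$, the functions $\Phi$ and $\Psi$ agree at each $x(t)$. Hence $v(t)\in\partial\Phi(x(t))$.

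Let $\xi=(-2L,0)$. Using (11) with $s=0$ and $s=T$, and $\cos\theta\ge7/8$, we obtain
$$\frac{\langle w(t),x(T)\rangle}{R(t)}=-\int_0^T\rho\,(\dot R\cos\delta-R\dot\theta\sin\delta)\,dr\ge-\frac54L\ge\frac{\langle w(t),\xi\rangle}{R(t)} .$$
So each affine function defining $\Psi$ is no larger at $\xi$ than at $x(T)$. Thus $\Psi(\xi)\le f(T)$, and $\xi$ minimizes $\Phi$. Finally, the existence theorem continues $(x,v)$ beyond $T$. $\square$

**Proposition 3.7.** *Suppose that (C1) holds and (C2) fails. For every $K>0$, there is a convex $1$-Lipschitz function on $\mathbb R^2$, with a minimizer of norm at most $16$, whose trajectory from $x(0)=0$, $v(0)=(1,0)$ satisfies $\sup_t\|x(t)\|\ge K$.*

*Proof.* Denote Lebesgue measure by $|\cdot|$. Let $M$ be the supremum of $\int_F\rho$ over bounded measurable sets $F$ with $|F|\le1$.

*Case 1: $M=+\infty$.* Choose such a set $F\subset[0,T]$ with $Q=\int_F\rho\ge16$. Put
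$$\dot\theta=Q^{-1/2}\mathbf 1_F,\qquad\dot R=8Q^{-1}\mathbf 1_F,\qquad\theta(0)=0,\qquad R(0)=1 .$$
Then $|\theta(r)-\theta(t)|\le Q^{-1/2}\kappa(r-t)$. So (10) holds, and (11) follows by comparing the integrands. We have $L=8$, and (12) gives $\|x(T)\|\ge\frac78\sqrt Q-8$, which is arbitrarily large.

*Case 2: $M<+\infty$.* Then $|\{\rho>M\}|<1$, and $\rho$ is integrable on every set of finite measure. With $m$ as in (C1), the complement $B$ of
$$G=\{m\le\rho\le M\}$$
therefore satisfies $|B|+\int_B\rho<+\infty$. Since $\rho$ is continuous and positive, we also have $m':=\inf_{t\ge0}\int_t^{t+1}\rho>0$.

Put $N=N(\rho;[0,T])$. This number is finite and tends to $+\infty$ with $T$. Below, $T$ is large and $C$ denotes constants independent of $T$.

*Step 1: test functions carried by $G$.* Let $J\subset[0,T]$ be an interval, and let $\psi$ be a real Lipschitz function on $J$ with $\dot\psi=0$ outside $G$. Then
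$$\Big|\int_J\rho\dot\psi\Big|\le(2N+M)\max\{V(\psi;J),\|\dot\psi\|_{L^2(J)}\}.\tag{13}$$
To see this, normalize the maximum to $1$. The part of $\dot\psi$ where $|\dot\psi|>1$ has $L^1$ norm at most $1$, and contributes at most $M$. A primitive of the remaining part has seminorm $[\,\cdot\,]_J\le2$, and contributes at most $2N$.

Next, take a function admissible in the definition of $N$ which gives an integral at least $N/2$. Multiply its derivative by $\mathbf 1_G/(1+|B|)$. This yields a function $\phi$ such that
$$[\phi]_{[0,T]}\le1,\qquad\dot\phi=0\text{ outside }G,\qquad\int_0^T\rho\dot\phi\ge N/C .$$

*Step 2: choice of $R$ and $\theta$.* Let $g(r)$ be the supremum of the averages of $|\dot\phi|$ over the subintervals of $[0,T]$ containing $r$. Then $|\dot\phi|\le g\le1$ almost everywhere. The Hardy–Littlewood maximal operator is bounded on $L^2$, so $\int_0^Tg^2\le C$.

Let $U(r)=V(\phi;[0,r])^2\le1$. For $r<r'$, the triangle inequality gives $0\le\sqrt{U(r')}-\sqrt{U(r)}\le\int_r^{r'}|\dot\phi|$. Hence $U$ is Lipschitz and $0\le\dot U\le2|\dot\phi|$. The function $\omega=g^2+\dot U$ thus satisfies
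$$0\le\omega\le3,\qquad\int_0^T\omega\le C,\qquad\int_0^T\rho\omega\le M\int_0^T\omega+3\int_B\rho\le C .$$
Both $\dot U$ and $\dot\phi$ vanish outside $G$. By (V1), for every interval $J\subset[0,T]$,
$$V(\phi;J)^2+\int_J\dot\phi^2\le\int_J(\dot U+\dot\phi^2)\le\frac1m\int_J\rho\omega .\tag{14}$$

Set $\varepsilon=N^{-3/4}$ and
$$R(r)=1+N^{-1/4}\int_0^r\omega,\qquad\theta(r)=\arcsin\Big(\varepsilon\int_0^r\frac{\dot\phi}{R}\Big).$$
By (V3), the argument of the arcsine has modulus at most $\varepsilon$, and for large $N$
$$|\dot\theta|\le2\varepsilon|\dot\phi|,\qquad V(\theta;J)\le2\varepsilon V(\phi;J)\quad\text{for every interval }J\subset[0,T].\tag{15}$$
In particular, (10) holds for large $N$.

*Step 3: proof of (11).* Fix $s,t$, and again write $\delta=\theta(r)-\theta(t)$. By (15), $|\delta|\le2\varepsilon|r-t|g(r)$. Therefore
$$|R\dot\theta\sin\delta|\le16\varepsilon^2\kappa(r-t)\,\omega(r)\qquad\text{for }|r-t|\le2 .\tag{16}$$

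If $|s-t|>2$, let $t'\in I_{t,s}$ be the point at distance $2$ from $t$. Set $J=I_{t',s}$, let $J'$ be the unit subinterval of $I_{t,t'}$ with endpoint $t'$, and put $E=\int_{J\cup J'}\rho\omega$. For $r\in J'$ we have $|\theta(t')-\theta(t)|\le4\varepsilon g(r)$. Squaring and integrating against $\rho$ over $J'$ gives
$$m'|\theta(t')-\theta(t)|^2\le16\varepsilon^2E .$$
Together with (14) and (15), this shows that
$$\sup_J|\delta|+V(\theta;J)+\|\dot\theta\|_{L^2(J)}\le C\varepsilon\sqrt E .$$
Let $\psi$ be a primitive on $J$ of $R\dot\theta\sin\delta=R\frac d{dr}(1-\cos\delta)$. Its derivative vanishes outside $G$, and $\|\dot\psi\|_{L^2(J)}\le C\varepsilon^2E$. By (V3),
$$V(\psi;J)\le2V(\cos\delta;J)\le2\sup_J|\delta|\;V(\theta;J)\le C\varepsilon^2E .$$
Hence (13) gives $|\int_J\rho\dot\psi|\le CN\varepsilon^2E$.

Note that $\kappa(r-t)=1$ on $J\cup J'$. Combining the last estimate with (16), we see that for all $s,t$ the left side of (11) is at most
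$$CN\varepsilon^2\int_{I_{t,s}}\rho\,\omega\,\kappa(r-t)\,dr=CN^{-1/4}\int_{I_{t,s}}\rho\,\dot R\,\kappa(r-t)\,dr .$$
This proves (11) for large $N$.

Lemma 3.6 now applies with $L\le CN^{-1/4}\le8$. Since $R\dot\theta\cos\theta=\varepsilon\dot\phi$, it gives $\|x(T)\|\ge N^{1/4}/C-8$, which is arbitrarily large. $\square$

**Theorem 3.8.** *Suppose that (C1) holds and (C2) fails. There is a convex Lipschitz function $\Phi:\ell^2(\mathbb N)\to\mathbb R$ which attains its minimum and for which (RN) has an unbounded trajectory $x(\cdot)$. If $\lambda$ is bounded, $\Phi$ can be taken of class $\mathcal C^{1,1}$.*

*Proof.* For $k\ge1$, Proposition 3.7 with $K=4^k$ gives a function $\Psi_k$, a minimizer $\xi_k$ and a trajectory $(x_k,v_k)$. On the Hilbert sum of countably many planes, define
$$\Phi(y)=\sum_{k\ge1}4^{-k}\big(\Psi_k(2^ky_k)-\Psi_k(\xi_k)\big).$$
The $k$-th term is nonnegative and $2^{-k}$-Lipschitz, and all terms vanish at the point $(2^{-k}\xi_k)_k$. So $\Phi$ is finite, convex and Lipschitz, and it attains its minimum.

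Put $x=(2^{-k}x_k)_k$ and $v=(2^{-k}v_k)_k$. By Lemma 2.1 and (3), the maps $x_k,v_k$ are locally Lipschitz uniformly in $k$. Hence $(x,v)$ is locally Lipschitz. It satisfies (RN) for $\partial\Phi$, as one checks coordinatewise, and $\sup_t\|x(t)\|\ge2^k$ for every $k$.

If $\lambda$ is bounded, the parameter $\tilde\lambda$ of Lemma 2.3 also satisfies (C1) and not (C2). Apply the first part to $\tilde\lambda$, and then use Lemma 2.3. Since $v$ is bounded, $x+v$ is unbounded. $\square$

## 4. CHARACTERIZATION OF THE STRONG CONVERGENCE PROPERTY

**4.1. Sufficiency of (C1) and (C2).** We first show that under (C2) the function $\rho$ is asymptotically constant in the seminorm $N$.

**Lemma 4.1.** *Assume (C2). Then $\bar\rho=\lim_{t\to+\infty}\int_t^{t+1}\rho$ exists and is finite, and*
$$\lim_{T\to+\infty}N(\rho-\bar\rho;[T,+\infty[)=0 .$$
*If (C1) also holds, then $\bar\rho>0$.*

*Proof.* In this proof, seminorms of test functions are taken on $[0,+\infty[$. For $T>0$, let $N_0(T)$ be the supremum of $\int\rho\dot\phi$ over real functions $\phi$ with $[\phi]\le1$ and compact support in $[T,+\infty[$.

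We claim that the nonincreasing function $N_0$ tends to $0$. Otherwise there are $\varepsilon>0$ and functions $\phi_1,\phi_2,\dots$ with disjoint compact supports such that $[\phi_k]\le1$ and $\int\rho\dot\phi_k\ge\varepsilon$. By (V2), $[\phi_1+\dots+\phi_n]\le\sqrt{2n}$. Thus $n\varepsilon\le\sqrt{2n}\,N(\rho;[0,+\infty[)$ for all $n$, a contradiction.

Write $a(t)=\int_t^{t+1}\rho$. Testing with $\dot\phi=\mathbf 1_{[s,s+1]}-\mathbf 1_{[t,t+1]}$ gives $|a(s)-a(t)|\le2N_0(T)$ for $s,t\ge T$. So $\bar\rho$ exists, and $\bar\rho\ge m$ under (C1).

Finally, let $[\phi]_{[T,t]}\le1$ with $\phi(T)=0$, and let $s\ge t$. Extend $\phi$ to $[0,+\infty[$ by setting $\dot\phi=-\phi(t)\mathbf 1_{[s,s+1]}$ outside $[T,t]$. The extension has compact support in $[T,+\infty[$ and seminorm at most $2$. Hence
$$\int_T^t\rho\dot\phi-\phi(t)a(s)\le2N_0(T).$$
Letting $s\to+\infty$, we get $N(\rho-\bar\rho;[T,+\infty[)\le2N_0(T)$. $\square$

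**Theorem 4.2.** *Assume (C1) and (C2). For every maximal monotone operator $A$ with $A^{-1}(0)\ne\emptyset$ and every trajectory of (RN), $x(t)$ converges strongly to a zero of $A$. Moreover $e^tv(t)$ converges strongly, so that $\|v(t)\|=O(e^{-t})$.*

*Proof.* Put $\eta=\rho-\bar\rho$. By Lemma 4.1 we can fix $T$ such that
$$N(\eta;[T,+\infty[)\le\bar\rho/4 .\tag{17}$$
For $t>T$, set $I=[T,t]$, $W=\|w(t)\|$ and $V=V(w;I)<+\infty$. By Lemma 2.1,
$$\|\dot w\|\le\|w\|\le W\ \text{ on }I,\qquad\int_I\|\dot w\|^2\le W^2/2 .\tag{18}$$

*Step 1: monotonicity controls the 2-variation of $w$.* Take a partition $T=t_0<\dots<t_n=t$, and write
$$I_i=[t_i,t_{i+1}],\qquad w_i=w(t_i),\qquad\Delta_i=w_{i+1}-w_i,\qquad\beta_i=\frac1{e^{|I_i|}-1}\le\frac1{|I_i|} .$$
Then
$$v(t_i)-v(t_{i+1})=(e^{-t_i}-e^{-t_{i+1}})(w_i-\beta_i\Delta_i),\qquad x(t_i)-x(t_{i+1})=\int_{I_i}\rho\dot w .$$
Define $\psi$ on $I$ by $\dot\psi=\langle w_i-\beta_i\Delta_i,\dot w\rangle$ on $I_i$. Monotonicity of $A$ gives $\int_{I_i}\rho\dot\psi\ge0$ for each $i$. Summing and using (17), we obtain
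$$0\le\int_I\dot\psi+\frac14[\psi]_I .\tag{19}$$

Decompose $\psi=\psi_1-\psi_2-\psi_3$, where on $I_i$
$$\dot\psi_1=\langle w,\dot w\rangle,\qquad\dot\psi_2=\langle w-w_i,\dot w\rangle,\qquad\dot\psi_3=\beta_i\langle\Delta_i,\dot w\rangle .$$
Integration gives
$$\int_I\dot\psi=\frac12\big(W^2-\|w(T)\|^2\big)-\sum_i\Big(\frac12+\beta_i\Big)\|\Delta_i\|^2\le\frac12W^2-\frac12\sum_i\|\Delta_i\|^2 .\tag{20}$$

We now estimate $[\psi]_I$. Since $\psi_1$ is nondecreasing, $V(\psi_1;I)\le W^2/2$. On $I_i$, the function $\psi_2$ differs from $\frac12\|w-w_i\|^2$ by a constant, so $V(\psi_2;I_i)\le V(w;I_i)^2$. The triangle inequality and (V1) give
$$V(\psi_2;I)\le\sum_iV(\psi_2;I_i)\le V^2 .$$
By the Cauchy–Schwarz inequality and (18),
$$V(\psi_3;I)\le\int_I|\dot\psi_3|\le\sum_i\beta_i\Big(\int_{I_i}\|\dot w\|\Big)^2\le\int_I\|\dot w\|^2\le W^2/2 .$$
Also $\beta_i\|\Delta_i\|\le W$, so $|\dot\psi|\le2W\|\dot w\|$. By (18), the $L^2$ and $L^\infty$ norms of $\dot\psi$ are at most $2W^2$. Altogether,
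$$[\psi]_I\le2W^2+V^2 .$$
Inserting this and (20) into (19) yields $\sum_i\|\Delta_i\|^2\le2W^2+V^2/2$. Taking the supremum over partitions, we get $V\le2W$. With (18), this gives
$$[w]_{[T,t]}\le2\|w(t)\| .\tag{21}$$

*Step 2: $w$ is bounded.* Let $y=x+\bar\rho w$. By (3), $\dot y=-\eta\dot w$. Hence (4), (17) and (21) give $\|y(t)-y(T)\|\le\bar\rho W/2$. For $\xi\in A^{-1}(0)$ we have $\langle w(t),x(t)-\xi\rangle\ge0$, and so
$$\bar\rho W^2\le\langle w(t),y(t)-\xi\rangle\le W\|y(T)-\xi\|+\frac{\bar\rho}2W^2 .$$
Thus $\|w(t)\|\le2\|y(T)-\xi\|/\bar\rho$ for all $t>T$.

*Step 3: convergence.* By (21), $[w]_{[T,+\infty[}$ is finite. A curve with finite 2-variation has the Cauchy property at infinity, so $w(t)$ converges strongly. For $T\le s\le t$, (4) gives
$$\|y(t)-y(s)\|\le N(\eta;[s,+\infty[)\,[w]_{[T,+\infty[},$$
which tends to $0$ as $s\to+\infty$ by Lemma 4.1. Hence $x=y-\bar\rho w$ converges strongly. Since $v(t)\to0$ and the graph of $A$ is closed, the limit is a zero of $A$. $\square$

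**4.2. The main theorem.** We can now combine the positive and negative results.

**Theorem 4.3.** *Let $\lambda$ satisfy (RA). The following statements are equivalent.*

*i) For every real Hilbert space and every maximal monotone operator $A$ on it with $A^{-1}(0)\neq\emptyset$, each trajectory $x(\cdot)$ of (RN) converges strongly to a zero of $A$.*

*ii) The same conclusion holds whenever $A=\partial\Phi$, with $\Phi:\ell^2(\mathbb N)\to\mathbb R$ convex, Lipschitz, and attaining its minimum.*

*iii) Conditions (C1) and (C2) hold.*

*If $\lambda$ is bounded, the equivalence remains true when ii) is restricted to functions of class $\mathcal C^{1,1}$.*

*Proof.* Theorem 4.2 gives iii) $\Rightarrow$ i), and i) $\Rightarrow$ ii) is clear.

Assume ii). If $1/\lambda$ were integrable, take $\Phi=\|\cdot\|$ and a unit vector $u$. Then
$$x(t)=\Big(1+\int_t^\infty\frac{dr}{\lambda(r)}\Big)u,\qquad v(t)=u$$
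would be a trajectory whose limit is not a minimizer. So $\int_0^\infty dt/\lambda=+\infty$. Theorem 3.3 now forces (C1), and Theorem 3.8 forces (C2).

For bounded $\lambda$, the integral diverges automatically, and both theorems provide $\mathcal C^{1,1}$ potentials. $\square$

**4.3. Monotone and nearly monotone parameters.** On a compact interval $I$, integration by parts gives
$$\Big|\int_I\eta\dot\phi\Big|\le\Big(\sup_I|\eta|+\operatorname{Var}(\eta;I)\Big)V(\phi;I),\tag{22}$$
where $\operatorname{Var}$ is the total variation.

**Corollary 4.4.** *a) Property i) of Theorem 4.3 holds if $\rho=\rho_0+\rho_1+\rho_2$, where $\rho_0$ has bounded variation on $[0,+\infty[$ and a positive limit, $\rho_1\in L^1(0,+\infty)$, and $\rho_2\in L^2(0,+\infty)$.*

*b) If $e^t\lambda(t)$ is monotone for large $t$, then i) holds if and only if $0<\lim_{t\to+\infty}e^t\lambda(t)<+\infty$.*

*Proof.* a) Condition (C2) follows from (22) and Hölder's inequality. Condition (C1) follows from Chebyshev's inequality.

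b) If the limit is finite and positive, a) applies. If it is $+\infty$, then (C1) fails. If it is $0$, then $\rho(t)\to+\infty$, and (C2) fails by Lemma 4.1. $\square$

**4.4. Oscillating parameters.** In the next family, $e^t\lambda(t)$ always tends to $1/2$, and the outcome depends on the oscillations.

**Proposition 4.5.** *Let $a,b>0$ and*
$$\lambda(t)=\frac{e^{-t}}{2+(1+t)^{-a}\sin\big((1+t)^b\big)} .$$
*Property i) of Theorem 4.3 holds if and only if $a>\frac12\min\{1,b\}$. Otherwise, some convex $\mathcal C^{1,1}$ function on $\ell^2(\mathbb N)$ which attains its minimum has an unbounded trajectory.*

*Proof.* The parameter is bounded and satisfies (C1), so only (C2) has to be examined. Put $\eta=\rho-2$. For $k\ge1$, let $I_k$ be the interval on which $2k\pi\le(1+t)^b\le2(k+1)\pi$.

If $a>1/2$, then $\eta\in L^2$, and (C2) holds. The supremum and the total variation of $\eta$ on $I_k$ are $O(k^{-a/b})$. If $a>b/2$, these bounds are square summable, and (C2) follows from (22), (V1) and the Cauchy–Schwarz inequality.

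Suppose now that $a\le\frac12\min\{1,b\}$. Let $\phi_k=1-\cos((1+t)^b)$ on $I_k$, and $\phi_k=0$ elsewhere. Its 2-variation is at most $4$, and for some constants $c,C>0$,
$$\|\dot\phi_k\|_{L^\infty}+\|\dot\phi_k\|_{L^2}^2\le Ck^{1-1/b},\qquad\int\rho\dot\phi_k=\int_{2k\pi}^{2(k+1)\pi}r^{-a/b}\sin^2r\,dr\ge c\,k^{-a/b}.$$
Take
$$c_k=\frac{k^{-1+1/(2\max\{1,b\})}}{\log(k+1)} .$$
The series $\sum c_k^2$ and $\sum c_k^2k^{1-1/b}$ converge, and $c_kk^{1-1/b}$ is bounded. By (V2), the functions $\sum_{k\le n}c_k\phi_k$ have bounded seminorms $[\,\cdot\,]_{[0,+\infty[}$. On the other hand, $\sum c_kk^{-a/b}=+\infty$. Thus (C2) fails, and Theorem 3.8 applies. $\square$
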